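# What Learning to Route Is Worth: Sharp Laws for Frozen Routers in Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing the router of a Mixture-of-Experts (MoE) model sometimes hurts badly and sometimes not at all. Dikkala et al. (2023) observed both outcomes, and attributed the second to earlier layers that learn to steer the frozen router. We determine both effects exactly on their Gaussian cluster task. Suppose there are $k$ clusters, a fraction $\rho$ of the input variance is signal, and there are $N$ experts with $k\le N\ll k^{1/\rho}$. In high dimension, the best accuracy of any routing mechanism that learns $b$ nats about the data is asymptotically $\min\{1,\ b/(k\log(k^{1/\rho}/N))\}$. For a frozen random router with $k$ experts behind one trainable $d\times d$ layer, it is $\min\{1,\ d^2/(\kappa k\log k)\}$ for an explicit constant $\kappa(\rho)$, and no other frozen matrix does better. A trained router therefore works once $d\gg\log k$, while a frozen one catches up at $d=\sqrt{\kappa k\log k}$.

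## 1 Introduction

An MoE layer holds many experts and uses a router to pick one for each input. The router is usually a trained matrix followed by a softmax. It can also be left at its random initialization, or replaced by a hash function. The evidence on whether training it matters is mixed.

Dikkala et al. (2023) studied this question directly. On mixtures of Gaussians, trained routers clearly beat frozen ones. In a T5 model of dimension 768, freezing the router made almost no difference (70.34% against 70.27%). A gap appeared when they cut the dimension to 32. Their explanation was *implicit routing*: trainable earlier layers learn to produce vectors that the frozen router sends to the right place. They noted that this effect is hard to separate from that of the router itself.

This leaves three questions.

- How much does a data-independent router lose, however cleverly it is designed?
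- How much must be learned to repair the loss, counting the router and everything before it?
- At what model dimension does implicit routing make a trainable router unnecessary?

We answer all three for Gaussian clusters with constant experts, the basic setting of that paper.

### 1.1 Our Theoretical Results

**Experts and learned information trade at a fixed rate.** Theorem 1 gives the optimal accuracy in terms of the number of experts $N$ and the information $b$ that the routing mechanism has learned. To leading order, perfect accuracy is possible exactly when
$$\log N+\frac bk\ \ge\ \frac1\rho\log k .$$
So one learned bit per cluster is worth one doubling of the number of experts. The impossibility half holds for every architecture and training method. The matching construction is a linear top-1 router.

**Implicit routing has an exact capacity.** Theorem 2 treats a frozen Gaussian router with $k$ experts behind a trainable linear layer. The best accuracy grows linearly in $d^2$ and reaches one at $d^2=\kappa k\log k$. This is far below the dimension $d\approx k$ at which the layer could imitate an arbitrary router matrix. The Gaussian matrix is optimal among frozen matrices, including the constant.

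**Frozen routers need more data.** Corollary 4 shows that a balanced frozen router needs $N^{1-\rho-o(1)}$ examples per cluster before a test input is likely to reach an expert that has seen its cluster. This holds however expressive the experts are.

### 1.2 Prior work

Roller et al. (2021), Clark et al. (2022) and Fan et al. (2024) compare fixed and trained routers empirically, and Baykal et al. (2022) prove approximation bounds for hash routers. Chen et al. (2022), Dikkala et al. (2023), Kawata et al. (2025), Liao and Kyrillidis (2025) and Candocia et al. (2026) show that gradient methods can train a router. Farhat et al. (2023) prove a lower bound for one staged training procedure. Wong et al. (2026) study how small the rank of a trained router can be. These works do not give the limits of a frozen router with trainable layers before it.

The endpoint $b=0$ of Theorem 1 is known in other language, from pattern recognition (Westover and O'Sullivan, 2008) and one-probe near-neighbor search (Panigrahy et al., 2010; Andoni et al., 2017). Corollary 4 is in the spirit of entropy-based hashing (Panigrahy, 2006).

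The closest result to our main inequality is the symmetric strong data processing inequality (Liu et al., 2017; Hadar et al., 2019). It controls average information, and would give the necessary condition for accuracy tending to one. We need a version that survives conditioning on an event of constant probability. We prove it by combining their hybrid argument with a change of measure as in Tyagi and Watanabe (2020) and Föllmer's entropy formula (see Lehec, 2013).

Theorem 2 is related to linear associative memory. There, $d^2$ of order $k\log k$ is the capacity scale for a *prescribed* assignment of *noiseless* inputs (Nichani et al., 2025; Barnfield et al., 2026). In routing, the inputs are noisy and the experts are interchangeable, so the learner also chooses among $k!$ assignments. These two features determine $\kappa$. To our knowledge, the accuracy curves in Theorems 1 and 2 are new, as is optimality over all frozen matrices.

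## 2 Preliminaries

Logarithms are natural. We write $\gamma=\mathcal N(0,I_d)$, $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for operator norm. Limits are taken as $k\to\infty$ with $\rho\in(0,1)$ fixed. "With high probability" means with probability $1-o(1)$.

The centers $\mu_1,\dots,\mu_k$ are drawn independently from $\gamma$. An example has a uniform label $c\in[k]$ and the input
$$x=\sqrt\rho\,\mu_c+\sqrt{1-\rho}\,g,\qquad g\sim\gamma .$$
The distance between centers is of order $\sqrt d$ noise standard deviations, the separation regime of Dikkala et al. (2023).

A *router* is a measurable map $R$ from $\mathbb R^d$ to probability vectors on $[N]$. The input $x$ goes to an expert $J\sim R(x)$. This covers top-1 routing, sampling from a softmax, and hashing. We regard all layers before the gate as part of $R$. Define
$$h_j(\mu)=\mathbb E_g\,R_j\big(\sqrt\rho\,\mu+\sqrt{1-\rho}\,g\big),\qquad \gamma_j=\int R_j\,d\gamma .$$
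Both quantities sum to one over $j$.

### 2.1 Metrics

- **Accuracy.** Each expert outputs one label. With the best choice of labels, the test accuracy is
$$\mathrm{acc}(R)=\frac1k\sum_{j=1}^N\max_c h_j(\mu_c).$$
The top-1 router with rows $\mu_1,\dots,\mu_k$ has accuracy $1-o(1)$ whenever $d/\log k\to\infty$.

- **Learned information.** Write $R=R_{\omega,\Theta}$, where the frozen part $\omega$ is independent of the centers and the trained part $\Theta$ is arbitrary. We say that $R$ *learns at most $b$ nats* if $I(\Theta;\mu_1,\dots,\mu_k\mid\omega)\le b$. This holds whenever $\Theta$ takes at most $e^b$ values. Conversely, using extra frozen randomness, such a $\Theta$ can be stored in $b+O(\log(b+2))$ nats on average (Li and El Gamal, 2018).

## 3 Theoretical Results

We state the results here and prove them in the Appendix.

### 3.1 The Value of Learned Routing

**Theorem 1.** *Fix $\theta\in[1,1/\rho)$ and $\beta\ge0$, and let $N=\lfloor k^\theta\rfloor$.*

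*(a) In any dimension, every router that learns at most $(\beta+o(1))k\log k$ nats satisfies*
$$\mathbb E\,\mathrm{acc}(R)\le\min\Big\{1,\frac{\beta}{1/\rho-\theta}\Big\}+o(1).$$

*(b) If $d\ge k$, some linear top-1 router that learns at most $\beta k\log k$ nats attains this value up to $o(1)$. If instead $\theta>1/\rho$, a frozen Gaussian top-1 router has expected accuracy $1-o(1)$.*

For example, let $\rho=1/2$. A frozen router needs $k^{2-o(1)}$ experts to reach any constant accuracy. To succeed with $k$ experts, the router and the layers before it must together learn $(1-o(1))k\log k$ nats. A fixed number of dense layers of width $O(d)$ and fixed precision can hold this much only if $d=\Omega(\sqrt{k\log k})$.

### 3.2 A Trainable Layer Can Steer a Frozen Router

For $W\in\mathbb R^{k\times d}$ and $A\in\mathbb R^{d\times d}$, let $R_{W,A}(x)=\mathrm{softmax}(WAx)$. Define
$$\mathrm{acc}^*(W)=\max_{\|A\|\le e^{\sqrt d}}\mathrm{acc}(R_{W,A}).$$
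The generous norm bound allows essentially hard routing. Let $y>1$ and $\kappa$ be given by
$$1+\log y=(1-\rho)\,y,\qquad \kappa=\frac{2}{\rho y}. \tag{1}$$
The root is unique because $(1+\log y)/y$ decreases from 1 to 0. For $\rho=1/2$ we get $y\approx5.36$ and $\kappa\approx0.747$.

**Theorem 2.** *Let $d\ge\log^{10}k$ and $d^2/(k\log k)\to\alpha\in[0,\infty)$.*

*(a) For every $W$ that is independent of the centers and has $\|W\|\le e^{\sqrt d}$ with high probability,*
$$\mathbb E\,\mathrm{acc}^*(W)\le\min\{1,\alpha/\kappa\}+o(1).$$

*(b) If $W$ has independent standard Gaussian entries, then $\mathbb E\,\mathrm{acc}^*(W)\to\min\{1,\alpha/\kappa\}$.*

The matrix $A$ has real entries and can carry unbounded information, so Theorem 1 does not apply to it directly. To prove (a), we move part of the noise from the input into the weights. This leaves the routing probabilities almost unchanged and limits the information in the weights.

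To prove (b), we plant a hidden correlation between the centers and the rows of $W$. The planted centers are easy to route, and we show that they can be coupled closely to the true ones. This argument is not algorithmic. The same calculation shows that an explicit Hebbian matrix attains accuracy $\min\{1,\rho\alpha/2\}$, which costs a factor $y$ in $d^2$.

### 3.3 Any One Router Serves Few Centers

Both upper bounds on accuracy rest on a dimension-free inequality.

**Theorem 3.** *Let $R$ be a router, $K,L\ge1$ and $\delta\in(0,1)$. Let $B$ be the set of $\mu\in\mathbb R^d$ for which some $S\subseteq[N]$ satisfies*
$$|S|\le L,\qquad\sum_{j\in S}\gamma_j\le\frac1K,\qquad\sum_{j\in S}h_j(\mu)\ge\delta .$$
*Then $\gamma(B)\le L\,K^{-(1-\rho)/\rho}\exp\big(C\sqrt{1+\log K}\big)$, where $C$ depends only on $\rho$ and $\delta$.*

It also has a consequence for experts of unlimited size. Dikkala et al. (2023) found that frozen routers generalize worse even when the experts fit the training data. The following gives a reason.

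**Corollary 4.** *Fix $0<\varepsilon<1-\rho$ and let $N\to\infty$. Suppose $R$ is independent of the centers and $\max_j\gamma_j\le N^{-1+o(1)}$. If each cluster has at most $N^{1-\rho-\varepsilon}$ training inputs, then with high probability a fresh input goes to an expert that received no training input from its cluster.*

## 4 Conclusion

On Gaussian clusters, the benefit of learning to route has an exact size: $(1/\rho-1)\log k$ learned nats per cluster reduce the number of experts from $k^{1/\rho}$ to $k$. The learning need not happen in the router. One linear layer can take it over once $d\ge\sqrt{\kappa k\log k}$. This agrees qualitatively with the observation that freezing a router harms narrow models and spares wide ones.

### 4.1 Open Questions

Can gradient descent, or any polynomial-time algorithm, reach the constant $\kappa$? What replaces Theorem 1 when each input may use several experts, or pass through several MoE layers?

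## Limitations

The results concern random Gaussian centers and one expert per input. Theorems 1 and 2 use constant experts and describe the best achievable accuracy, not training dynamics. The construction in Theorem 1(b) assumes $d\ge k$. Our error terms decay slowly, so we make no numerical prediction for language models.

## Ethics Statement

This work is mathematical and uses no data about people.

## A Proof of Theorem 3

Let $P$ be the law of $(\mu,x)$ when $\mu\sim\gamma$ and $x=\sqrt\rho\,\mu+\sqrt{1-\rho}\,g$. Let $Q$ be a law of $(\mu,x,J)$ of the form $Q(d\mu,dx,j)=F_j(\mu,x)\,dP$, with each $F_j$ bounded.

Entropies and mutual informations below are under $Q$. We write $D(\mu)$, $D(x)$ and $D(\mu,x)$ for the KL divergence of a $Q$-marginal from the corresponding $P$-marginal. We write $D(\cdot\mid J)=D(\cdot)+I(J;\cdot)$ for its average when $Q$ is conditioned on $J$.

**Lemma 1.** *Let $a=I(J;x\mid\mu)$ and $\lambda=D(\mu,x)-D(\mu)+I(J;\mu\mid x)$. Then*
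$$(1-\rho)D(x\mid J)\le\Big(\sqrt{\rho(D(\mu)+\lambda)}+\sqrt\lambda\Big)^2+\Big(\sqrt{a+\lambda}+\sqrt\lambda\Big)^2 .$$

*Proof.* All terms are continuous under bounded almost everywhere convergence of the $F_j$. After mollifying, adding a small constant and normalizing, we may assume that each $F_j$ is smooth, has bounded derivatives, and is bounded away from zero. Put $F=\sum_jF_j$.

Under $P$, realize $(\mu,x)=(M_1,X_1)$, where $X=\sqrt\rho M+\sqrt{1-\rho}\,Y$ and $M,Y$ are independent Brownian motions. Extend $Q$ to paths using the same densities. For $0\le s\le t\le1$, let $\mathcal V_{s,t}$ be generated by the increments of $M$ on $[0,s]$ and of $X$ on $[t,1]$. Define
$$p_t=\mathbb E_Q[\nabla_\mu\log F\mid\mathcal V_{t,t}],\qquad q_t=\mathbb E_Q[\nabla_x\log F\mid\mathcal V_{t,t}].$$
In this proof only, $\|p\|^2=\frac12\int_0^1\mathbb E_Q|p_t|^2dt$. We claim that
$$D(\mu)-D(x)=(1-\rho)\big(\|p\|^2-\|q\|^2\big), \tag{2}$$
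$$D(x)\le\|\sqrt\rho\,p+q\|^2, \tag{3}$$
$$(1-\rho)\|q\|^2\le D(\mu,x)-D(\mu),\qquad(1-\rho)\|p\|^2\le D(\mu,x)-D(x). \tag{4}$$

Put $u=M_s$ and $v=X_1-X_t$. Under $P$ and given $\mathcal V_{s,t}$, the pair $(\mu,x)$ is Gaussian with mean $(u+\sqrt\rho v,\ \sqrt\rho u+v)$ and a deterministic covariance. So $\varphi=\mathbb E_P[F\mid\mathcal V_{s,t}]$ is a smooth function of $(u,v)$. It is a martingale in $s$ and a backward martingale in $t$. For $e(s,t)=\mathbb E_P\,\varphi\log\varphi$, Itô's formula gives
$$\partial_se=\tfrac12\mathbb E_Q\big|\mathbb E_Q[(\nabla_\mu+\sqrt\rho\,\nabla_x)\log F\mid\mathcal V_{s,t}]\big|^2,$$
$$\partial_te=-\tfrac12\mathbb E_Q\big|\mathbb E_Q[(\sqrt\rho\,\nabla_\mu+\nabla_x)\log F\mid\mathcal V_{s,t}]\big|^2 .$$
Both derivatives are continuous on the closed triangle. Also $e(0,0)=D(x)$, $e(1,1)=D(\mu)$ and $e(0,1)=0$.

Integrating along $s=t$ gives (2), because $|p+\sqrt\rho q|^2-|\sqrt\rho p+q|^2=(1-\rho)(|p|^2-|q|^2)$. Integrating along $s=0$ gives (3), by Jensen's inequality and $\mathcal V_{0,t}\subseteq\mathcal V_{t,t}$.

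For (4), let $\mathcal U_t\supseteq\mathcal V_{t,t}$ be generated by all of $M$ and the increments of $Y$ on $[t,1]$. The same computation for $\mathbb E_P[F\mid\mathcal U_t]$ gives
$$D(\mu,x)-D(\mu)=\frac{1-\rho}2\int_0^1\mathbb E_Q\big|\mathbb E_Q[\nabla_x\log F\mid\mathcal U_t]\big|^2dt .$$
Jensen's inequality yields the first part of (4). Adding (2) yields the second.

Now define $p^J,q^J$ in the same way for $Q$ conditioned on $J$. Averaging over $J$ shows that they satisfy (2)–(4) with $D(\cdot\mid J)$ in place of $D(\cdot)$. Since $\sum_j\nabla F_j=\nabla F$, we have $\mathbb E_Q[p^J_t\mid\mathcal V_{t,t}]=p_t$, and likewise for $q$. Thus $p^J-p$ and $q^J-q$ are orthogonal to both $p$ and $q$. By (4),
$$(1-\rho)\|q\|^2\le\lambda,\qquad(1-\rho)\|p\|^2\le D(\mu)+\lambda,\qquad(1-\rho)\|q^J-q\|^2\le a+\lambda .$$
Using (4) for $p^J$ and (2) for $p$,
$$(1-\rho)\|p^J-p\|^2\le\big[D(\mu,x)-D(x)+I(J;\mu\mid x)\big]-\big[D(\mu)-D(x)\big]=\lambda .$$
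Finally, (3) and orthogonality give
$$D(x\mid J)\le\|\sqrt\rho\,p+q\|^2+\|\sqrt\rho\,(p^J-p)+(q^J-q)\|^2 .$$
The triangle inequality completes the proof. □

*Proof of Theorem 3.* Assume $\gamma(B)>0$. For $\mu\in B$, let $S(\mu)$ be the first admissible set in a fixed order. Define $Q$ by drawing $\mu$ from $\gamma$ conditioned on $B$, and then drawing $(x,J)$ from its true law given $\mu$, conditioned on $J\in S(\mu)$. The densities are at most $1/(\delta\gamma(B))$. We have
$$D(\mu)=\log\frac1{\gamma(B)},\qquad a\le H(J\mid\mu)\le\log L.$$

The second conditioning costs at most $\log(1/\delta)$ in divergence. By the chain rule,
$$D(\mu,x)-D(\mu)+E\le\log(1/\delta),\qquad\text{where } E=\mathbb E_Q\,\mathrm{KL}\big(Q_{J\mid\mu,x}\,\|\,R(x)\big).$$
Since $I(J;\mu\mid x)\le E$, we get $\lambda\le\log(1/\delta)$.

The Donsker–Varadhan inequality with test function $\log R_j$ gives
$$D(x\mid J)\ge\mathbb E_Q\log R_J(x)+\mathbb E_Q\log(1/\gamma_J).$$
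The first term equals $-H(J\mid\mu,x)-E$. The second is at least $H(J\mid\mu)+\log K$, by Gibbs' inequality and $\sum_{j\in S(\mu)}K\gamma_j\le1$. Hence $D(x\mid J)\ge a+\log K-\log(1/\delta)$.

The theorem is trivial if $D(\mu)$ or $\log L$ exceeds $\frac{1-\rho}\rho\log K$. Otherwise Lemma 1 gives
$$(1-\rho)(a+\log K)\le\rho D(\mu)+a+O\big(\sqrt{1+\log K}\big).$$
Rearranging and using $a\le\log L$ proves the theorem. □

*Proof of Corollary 4.* Let $S$ be the set of experts that received a training input from the test cluster $c$. Apply Theorem 3 with $L=N^{1-\rho-\varepsilon}$ and $K=N^{\rho+\varepsilon-o(1)}$. For each fixed $\delta$, we get $\Pr[\sum_{j\in S}h_j(\mu_c)\ge\delta]\le N^{-\varepsilon/\rho+o(1)}$. □

## B Proof of Theorem 1

### B.1 No Router Does Better

We prove a bound that is affine in $b$, so we may condition on $\omega$. Fix $\delta>0$. Let $B_\Theta$ be the set in Theorem 3 for the router $R_{\omega,\Theta}$, with $K=\delta k$ and $L=N/(\delta k)$. Uniformly in $\Theta$,
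$$\gamma(B_\Theta)\le k^{-(1/\rho-\theta)+o(1)} .$$

Assign each expert $j$ to a cluster maximizing $h_j(\mu_c)$, and let $S_c$ be the set of experts assigned to $c$. These sets are disjoint. So at most $\delta k$ clusters have $|S_c|>L$, and at most $\delta k$ have $\sum_{j\in S_c}\gamma_j>1/K$. Every other cluster has either $\sum_{j\in S_c}h_j(\mu_c)<\delta$ or $\mu_c\in B_\Theta$. Therefore
$$\mathbb E\,\mathrm{acc}(R)\le3\delta+\frac1k\sum_c\Pr[\mu_c\in B_\Theta].$$

Compare the joint law of $(\Theta,\mu_c)$ with the product of its marginals. Data processing for the event $\mu_c\in B_\Theta$ gives
$$\Pr[\mu_c\in B_\Theta]\,(1/\rho-\theta-o(1))\log k\le I(\Theta;\mu_c)+\log2 .$$
The centers are independent, so $\sum_cI(\Theta;\mu_c)\le b$. Summing over $c$, and then letting $k\to\infty$ and $\delta\to0$, proves (a). □

### B.2 A Matching Linear Router

Assume $\beta>0$. It suffices to attain accuracy $f-o(1)$ for every fixed $f\in(0,1]$ with $f(1/\rho-\theta)<\beta$. We serve the first $m=\lfloor fk\rfloor$ clusters.

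Let $\sigma_0=(1-\rho\theta)/(1-\rho)$. If $\theta=1$, take $\sigma=\sigma_0=1$. Otherwise take $\sigma<1$ slightly above $\sigma_0$, so that $\rho(\theta-\sigma)>1-\sigma$. For a small $\varepsilon>0$, put
$$N_1=\lfloor k^\sigma\rfloor,\quad N_2=\lfloor k^{\theta-\sigma}\rfloor,\quad r=\lceil k/N_1\rceil,\quad T^2=\frac{2+\varepsilon}\rho\log N_1,\quad v_c=\frac{\mu_c}{\sqrt d}.$$
Let $\pi$ be the first coordinate of a uniform random injection $[m]\to[N_1]\times[r]$. Then $H(\pi)\ge m\log(N_1/e)$. Take independent standard Gaussian vectors $\xi_i$ for $i\le N_1$ and $z_l$ for $l\le N_2$, and set
$$u_i=\xi_i+T\sum_{c:\,\pi(c)=i}v_c .$$
Expert $(i,l)$ has router row $u_i+z_l$, so top-1 routing chooses $i$ and $l$ separately. The frozen part is $(z_l)$ and the trained part is $U=(u_i)$.

**Accuracy.** Let $x$ come from a cluster $c\le m$. Given $(x,\mu_c,\pi)$, the score $\langle u_i,x\rangle/\sqrt d$ is Gaussian with variance at most $(1+T^2r/d)|x|^2/d$. With high probability this is $1+o(1)$, and the mean is $(\sqrt\rho+o(1))T$ for $i=\pi(c)$ and zero otherwise. So $i=\pi(c)$ wins with high probability. If $\theta=1$, this identifies $c$.

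Otherwise, let expert $(i,l)$ output the $c'\in\pi^{-1}(i)$ that maximizes $\langle z_l,v_{c'}\rangle$. The winning $z_l$ has component $(1+o(1))\sqrt{2\log N_2}$ along $x$ and is standard Gaussian orthogonally to $x$. Hence
$$\langle z_l,v_c\rangle=(1+o(1))\sqrt{2\rho\log N_2}.$$
The other centers in the group are independent of $z_l$, so their scores are at most $(1+o(1))\sqrt{2\log r}$ with high probability. This is smaller by the choice of $\sigma$. The same argument with $N_1=1$ and $m=r=k$ proves the claim for $\theta>1/\rho$.

**Information.** Write $\boldsymbol\mu$ for the list of centers and $\Gamma$ for the standard Gaussian law on $N_1\times d$ matrices. Then
$$I(U;\boldsymbol\mu)\le\mathbb E\,\mathrm{KL}(P_{U\mid\boldsymbol\mu}\|\Gamma)=\mathbb E\,\mathrm{KL}(P_{U\mid\boldsymbol\mu,\pi}\|\Gamma)-I(\pi;U\mid\boldsymbol\mu).$$
The first term on the right is $mT^2/2$. We showed that each $\pi(c)$ can be predicted from $(U,\boldsymbol\mu)$ with error $o(1)$. By Fano's inequality, $I(\pi;U\mid\boldsymbol\mu)\ge(1-o(1))m\log N_1$. Thus
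$$I(U;\boldsymbol\mu)\le f\sigma\Big(\frac{1+\varepsilon/2}\rho-1+o(1)\Big)k\log k .$$
Since $\sigma_0(1/\rho-1)=1/\rho-\theta$, this is below $\beta k\log k$ when $\varepsilon$ and $\sigma-\sigma_0$ are small. □

## C Proof of Theorem 2(a)

Condition on a matrix $W$ with rows $w_j$ and $\|W\|\le e^{\sqrt d}$. Let $A$ be any function of the centers with $\|A\|\le e^{\sqrt d}$. Put
$$\Sigma=AA^\top+e^{-4\sqrt d}I,\qquad\varepsilon=\log^{-3}k .$$
We first replace $\Sigma$ by a covariance that has a short description and looks the same to the router. The argument follows the pattern of the weak regularity lemma (Frieze and Kannan, 1999).

**Lemma 2.** *There is a positive definite matrix $\bar\Sigma$, from a list of size $e^{o(k)}$ that depends only on $W$, such that $\mathrm{tr}(\bar\Sigma^{-1}\Sigma)\le(1+\varepsilon)d$ and*
$$|v_{jl}^\top(\Sigma-\bar\Sigma)v_{jl'}|\le\varepsilon\qquad\text{for all }j,l,l'.$$
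*Here $v_{jl}$ is $w_l-w_j$ scaled so that $v_{jl}^\top\bar\Sigma v_{jl}=1$. Zero differences are omitted.*

*Proof.* Start from $\bar\Sigma=2e^{2\sqrt d}I$ and use the potential
$$\Psi=\mathrm{tr}(\bar\Sigma^{-1}\Sigma)-\log\det(\bar\Sigma^{-1}\Sigma)-d\ \ge0 .$$
Initially $\Psi\le7d^{3/2}$. A *test vector* is a nonzero vector $v_{jl}\pm v_{jl'}$, rescaled to a vector $z$ with $z^\top\bar\Sigma z=1$. All scalings use the current $\bar\Sigma$. We make two kinds of moves.

1. If some test vector has $|z^\top\Sigma z-1|>\varepsilon$, add $tzz^\top$ to $\bar\Sigma^{-1}$. Here $t=\pm\varepsilon/2$ has the sign opposite to $z^\top\Sigma z-1$. The potential changes by $tz^\top\Sigma z-\log(1+t)\le-\varepsilon^2/4$.
2. If the trace condition fails, multiply $\bar\Sigma^{-1}$ by $1-\varepsilon/2$. The potential changes by at most $-d\varepsilon^2/4$.

Both moves preserve positive definiteness. The process stops within $28d^{3/2}/\varepsilon^2$ moves, each chosen from at most $4k^3+1$ options. Since $d^2=O(k\log k)$, there are $e^{o(k)}$ possible outcomes. At termination the entrywise bound follows by polarization. □

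For a vector $u$ and a covariance $V$, let $G_j(u,V)=\mathbb E_g\,\mathrm{softmax}_j(W(u+V^{1/2}g))$. We use two stability facts. Both are uniform in $j$ and $u$.

**(i)** Adding at most $e^{-4\sqrt d}I$ to $V$ changes $G_j$ by $o(1)$. Indeed, the logits move by at most $e^{-\sqrt d}|g'|$ for a standard Gaussian $g'$.

**(ii)** Suppose all $v_{jl}^\top Vv_{jl}$ are bounded below by a positive constant, and all $|v_{jl}^\top(V-V')v_{jl'}|\le\Delta$. Then $|G_j(u,V)-G_j(u,V')|=O(\sqrt\Delta\log k)$.

To see (ii), write softmax sampling as an argmax with Gumbel noise and condition on that noise. Expert $j$ then wins exactly when the Gaussian vector $(\langle v_{jl},V^{1/2}g\rangle)_l$ lies below given thresholds. Chernozhukov et al. (2022, Proposition 2.1) show that the distribution functions of two centered Gaussian vectors in $\mathbb R^k$ differ by $O(\sqrt\Delta\log k)$, provided their covariances differ entrywise by at most $\Delta$ and one of them has variances bounded below.

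We now add noise to the weights to limit their information, an idea of Hinton and van Camp (1993). Let $s=1-1/y$. By (1),
$$\frac s\rho-1=\frac{\log y}{\rho y}>0 .$$
Let $\Xi$ be an independent $d\times d$ standard Gaussian matrix, and define
$$\rho'=\rho/s,\qquad A'=\sqrt s\,A+\sqrt{(1-s)/d}\ \bar\Sigma^{1/2}\Xi .$$

**Claim 1.** *The expected accuracy of $R_{W,A'}$ at signal fraction $\rho'$ is at least that of $R_{W,A}$ at signal fraction $\rho$, minus $o(1)$.*

*Proof.* With high probability every center has $|\mu_c|^2/d=1\pm d^{-1/4}$. Fix such centers. For $x'=\sqrt{\rho'}\mu_c+\sqrt{1-\rho'}\,g$, the vector $A'x'$ has the law of
$$\sqrt\rho\,A\mu_c+\sqrt{s-\rho}\,Ag+\sqrt{1-s}\,\frac{|x'|}{\sqrt d}\,\bar\Sigma^{1/2}g',$$
where $g'\sim\gamma$ is independent of $g$.

With high probability $|x'|^2/d=1+O(d^{-1/4})$. Condition on $g$ and use (ii) to replace this factor by 1, at cost $O(d^{-1/8}\log k)=o(1)$. The noise is now Gaussian with covariance $(s-\rho)AA^\top+(1-s)\bar\Sigma$. By (i), then (ii) with $\Delta=\varepsilon$, then (i) again, we may replace this covariance by $(1-\rho)AA^\top$.

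The result is the law of $Ax$. So after averaging over $\Xi$, every routing probability $h_j(\mu_c)$ is preserved up to a uniform $o(1)$. Keep the same label for each expert. There are $k$ experts, so the accuracy of that labeling changes by $o(1)$. □

**Claim 2.** *$I(A';\mu_1,\dots,\mu_k)\le\frac12d^2\log y+o(k\log k)$.*

*Proof.* The information is at most $H(\bar\Sigma)+I(A';A\mid\bar\Sigma)$, and $H(\bar\Sigma)=o(k)$. Given $\bar\Sigma$, observing $A'$ is equivalent to observing
$$\sqrt{(y-1)d}\ \bar\Sigma^{-1/2}A+\Xi .$$
This is a Gaussian channel with $d^2$ coordinates. By the trace condition, its input has squared Frobenius norm at most $(y-1)(1+\varepsilon)d^2$. Its capacity is therefore at most $\frac12d^2\log(1+(y-1)(1+\varepsilon))$. □

Apply Theorem 1(a) to $R_{W,A'}$ with signal fraction $\rho'$, $\theta=1$ and $\beta=\frac\alpha2\log y$. The two claims give
$$\mathbb E\,\mathrm{acc}(R_{W,A})\le\frac{(\alpha/2)\log y}{s/\rho-1}+o(1)=\frac\alpha\kappa+o(1).\qquad\square$$

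## D Proof of Theorem 2(b)

Assume $\alpha>0$, and fix $f\in(0,1]$ with $\alpha/f>\kappa$. By part (a), it suffices to attain accuracy $f-o(1)$. Put $m=\lfloor fk\rfloor$ and $n=d^2=\Theta(k\log k)$.

Choose $z>1$ such that
$$\frac\alpha f(z-1-\log z)<2<\frac\alpha f\,\rho z . \tag{5}$$
To see that this is possible, let $z_0>1$ make the left side equal to 2. By (1), $\kappa(y-1-\log y)=2$, so $z_0<y$. Hence $z_0-1-\log z_0<\rho z_0$, and any $z$ slightly below $z_0$ works. Put $\tau=(z-1)/m$.

We use planting, in the sense of Achlioptas and Coja-Oghlan (2008). Let $\pi$ be a uniform permutation of $[m]$. Let $H$ be a $d\times d$ matrix with independent $\mathcal N(0,\tau)$ entries, conditioned on the high-probability event $\|H\|\le3\sqrt{\tau d}$. The *planted centers* are
$$\tilde\mu_c=g_c+H^\top w_{\pi(c)}\qquad(c\le m),$$
with independent $g_c\sim\gamma$.

### D.1 Planted Centers Are Close to True Centers

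**Lemma 3.** *With high probability over $W$, the law of $(\tilde\mu_1,\dots,\tilde\mu_m)$ given $W$ has KL divergence $o(n)$ from $\gamma^{\otimes m}$.*

*Proof.* We bound the divergence in an idealized model, and then compare the two models.

**Step 1: the idealized model.** Under the null law $P_0$, an $m\times m$ array has independent $\mathcal N(0,I_n)$ entries. Under the planted law $Q_0$, we view $H$ as a vector in $\mathbb R^n$ and add it to each entry $(c,\pi(c))$. For now, omit the conditioning on $\|H\|$.

For a set $T$ of $t$ positions, let $Y_T$ be the sum of their entries. The likelihood ratio for adding $H$ at these positions is
$$\Lambda_T=(1+t\tau)^{-n/2}\exp\Big(\frac{\tau|Y_T|^2}{2(1+t\tau)}\Big).$$
Identify permutations with sets of positions. Then $dQ_0/dP_0$ is the average of $\Lambda_{\pi'}$ over all permutations $\pi'$.

Under $Q_0$, integrating out the entries outside the planted $\pi$ turns $\Lambda_{\pi'}$ into $\Lambda_{\pi'\cap\pi}$. A uniform $\pi'$ contains a given $T\subseteq\pi$ with probability at most $(e/m)^{|T|}$. By Jensen's inequality,
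$$\mathrm{KL}(Q_0\|P_0)\le\mathbb E\log\sum_{T\subseteq\pi}(e/m)^{|T|}\Lambda_T\le2m+\mathbb E\max_{T\subseteq\pi}\big(\log\Lambda_T-|T|\log m\big).$$
For $T\subseteq\pi$ we have $Y_T\sim\mathcal N(0,t(1+t\tau)I_n)$. Hence
$$\log\Lambda_T=\phi(t)+\frac{t\tau}2(\chi_T-n),\qquad\phi(t)=\frac n2\big(t\tau-\log(1+t\tau)\big),$$
where $\chi_T$ is chi-squared with $n$ degrees of freedom.

The function $\phi$ is convex and $\phi(0)=0$. By (5), $\phi(m)\le m\log m$ for large $k$. So $\phi(t)\le t\log m$ for all $t\le m$. A union bound over the $2^m$ subsets gives $\mathbb E\max_T(\chi_T-n)_+=O(\sqrt{nm}+m)=o(n)$. Thus $\mathrm{KL}(Q_0\|P_0)=o(n)$.

Restoring the conditioning multiplies the likelihood ratio by at most 2. The divergence is then at most
$$\log2+2\,\mathbb E_{Q_0}\Big(\log\frac{dQ_0}{dP_0}\Big)_+\le2\,\mathrm{KL}(Q_0\|P_0)+2=o(n).$$

**Step 2: the divergence depends continuously on a kernel.** Both planted laws are mixtures of standard Gaussians whose means are indexed by $\vartheta=(H,\pi)$, with the same prior $\nu$. Let $\mathcal K(\vartheta,\vartheta')$ be the inner product of two means. The divergence of such a mixture from the standard Gaussian equals
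$$\mathbb E\log\int\exp\Big(X_\vartheta+\mathcal K(\vartheta,\vartheta^*)-\tfrac12\mathcal K(\vartheta,\vartheta)\Big)\,\nu(d\vartheta).$$
Here $\vartheta^*\sim\nu$, and $X$ is an independent centered Gaussian process with covariance $\mathcal K$.

Suppose two kernels differ uniformly by at most $\Delta$. Changing the two explicit kernel terms costs at most $3\Delta/2$. To change the process, interpolate along $\sqrt tX+\sqrt{1-t}X'$. By Gaussian integration by parts, the derivative in $t$ is half the difference of two averages of $\mathcal K-\mathcal K'$, so it is at most $\Delta$ in absolute value. The divergences therefore differ by at most $5\Delta/2$.

**Step 3: the kernels are close.** The real and idealized kernels are
$$\sum_cw_{\pi(c)}^\top HH'^\top w_{\pi'(c)}\qquad\text{and}\qquad\mathrm{tr}(HH'^\top)\cdot\#\{c:\pi(c)=\pi'(c)\}.$$
Fix $\pi,\pi'$ and a matrix $M$ with $\|M\|_F=1$. The sum $\sum_cw_{\pi(c)}^\top Mw_{\pi'(c)}$ is a Gaussian quadratic form with mean $\mathrm{tr}(M)\cdot\#\{c:\pi(c)=\pi'(c)\}$. Its matrix has Frobenius norm $\sqrt m$ and operator norm at most 1. By the Hanson–Wright inequality, it deviates from its mean by $O(\sqrt{mu}+u)$ except with probability $2e^{-u}$.

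Take $u$ to be a large multiple of $k\log k$. Use a union bound over $\pi,\pi'$ and a $1/2$-net of at most $5^n$ matrices. With high probability, the deviation is $O(k\log k)\|M\|_F$ for all $\pi,\pi',M$. Since $\|HH'^\top\|_F\le9\tau d^{3/2}$, we may take $\Delta=O(d^{3/2}\log k)=o(n)$. □

Talagrand (1996) proved that a law with divergence $\mathcal D$ from a standard Gaussian can be coupled to it with expected squared distance at most $2\mathcal D$. So for each $W$ in the event of Lemma 3, we can couple the true and planted centers so that
$$\mathbb E\sum_{c\le m}|\mu_c-\tilde\mu_c|^2=o(k\log k). \tag{6}$$

### D.2 Planted Centers Are Easy to Route

Define the Hebbian matrix of the planted centers by
$$S=\sum_{c\le m}w_{\pi(c)}\tilde\mu_c^\top,\qquad Z=\sqrt{mnz},\qquad A=S/Z .$$

**Lemma 4.** *There is a constant $\eta>0$ with the following property. Fix $c\le m$ and let $\tilde x=\sqrt\rho\,\tilde\mu_c+\sqrt{1-\rho}\,g$. With high probability, $\|A\|_F=1+o(1)$, $\max_j|A^\top w_j|=1+o(1)$, and*
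$$w_{\pi(c)}^\top A\tilde x\ \ge\ \max_{j\ne\pi(c)}w_j^\top A\tilde x+\eta\sqrt{\log k}.$$

*Proof.* We may drop the conditioning on $\|H\|$, and relabel the clusters so that $\pi$ is the identity. Let $V=\sum_{i\le m}w_iw_i^\top$. Since $\log k\ll d\ll m$, with high probability
$$\|V-mI\|=o(m),\qquad\langle w_j,w_l\rangle=d\,(\mathbf 1_{j=l}+o(1))\quad\text{for all }j,l\le k .$$
We have $S=\sum_iw_ig_i^\top+VH$. Given $W$, its columns are independent centered Gaussians with covariance $V+\tau V^2$, which is $mzI$ up to $o(m)$ in operator norm. Chi-squared concentration gives $\|S\|_F=(1+o(1))Z$ and $|S^\top w_j|=(1+o(1))Z$ for all $j$.

Write $\tilde x=\xi+\sqrt\rho\,H^\top w_c$, where $\xi=\sqrt\rho\,g_c+\sqrt{1-\rho}\,g$. Let $S_0=\sum_{i\ne c}w_ig_i^\top$. Then
$$w_j^\top S\tilde x=w_j^\top(S_0+VH)\xi+\sqrt\rho\,w_j^\top S_0H^\top w_c+\sqrt\rho\,w_j^\top VHH^\top w_c+\langle w_j,w_c\rangle\langle g_c,\tilde x\rangle .$$
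The following estimates of the four terms hold with high probability, uniformly in $j\le k$.

1. The vector $\xi$ is standard Gaussian and independent of $(W,H,S_0)$. Removing $w_cg_c^\top$ from $S$ changes $|S^\top w_j|$ by $O(d^{3/2})=o(Z)$. So the first term is at most $(1+o(1))Z\sqrt{2\log k}$. For the single index $j=c$, its absolute value is $o(Z\sqrt{\log k})$.
2. Given $(W,H)$, the second term is Gaussian with variance at most $w_j^\top Vw_j\,|H^\top w_c|^2=O(md\log k)$. So it is $O(\sqrt{md}\log k)=o(n)$.
3. Given $W$, concentration of Gaussian inner products shows that the third term is $\sqrt\rho\,\tau d\,(w_j^\top Vw_c+o(md))=\sqrt\rho\,(z-1)\,n\,(\mathbf 1_{j=c}+o(1))$.
4. The fourth term is $\sqrt\rho\,n\,(\mathbf 1_{j=c}+o(1))$.

Note that $n=\Theta(Z\sqrt{\log k})$. After dividing by $Z$, every competitor scores at most $(1+o(1))\sqrt{2\log k}$, while expert $c$ scores
$$(1+o(1))\frac{\sqrt\rho\,zn}Z=(1+o(1))\sqrt{\rho z(\alpha/f)\log k}.$$
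The second inequality in (5) gives the margin. □

### D.3 Completing the Proof

Use the matrix $A$ of Lemma 4 on the true centers, under the coupling (6) and with the same input noise $g$. Replacing $\tilde\mu_c$ by $\mu_c$ changes every score by at most $(1+o(1))|\mu_c-\tilde\mu_c|$. By (6) and Markov's inequality, this is $o(\sqrt{\log k})$ with high probability for a uniform $c\le m$. So expert $\pi(c)$ still wins by $\frac\eta2\sqrt{\log k}$.

The layer $(\log k)A$ satisfies the norm bound and gives that expert softmax weight $1-o(1)$. Since $\pi$ is injective, $\mathbb E\,\mathrm{acc}^*(W)\ge f-o(1)$. □

**Remark.** Lemma 4 uses only the second inequality in (5), and it remains valid for $z=1$. In that case $H=0$ and no coupling is needed. So a multiple of the explicit matrix $\sum_{c\le m}w_c\mu_c^\top$ attains accuracy $f-o(1)$ for every $f\le1$ with $f<\rho\alpha/2$, as stated in Section 3.2.
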